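# Safe Parameter Step-Based Exploration at the Square Root of the Effective Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of environment transitions needed to find an $\varepsilon$-stationary point of $J_\sigma$, the return of a deterministic policy whose $d$ parameters receive fresh Gaussian noise of scale $\sigma$ at every step. A recent actor-critic analysis gives $O(d^{3/2}\sigma^{-3}\varepsilon^{-2})$ for Lipschitz Markov decision processes (MDPs) and $O(d\sigma^{-2}\varepsilon^{-2})$ for smooth ones, up to a critic error. First, we lower the Lipschitz bound to $O(\min\{\sqrt k,\,k\sqrt\varepsilon\}\,\sigma^{-3}\varepsilon^{-2})$, with no residual error. Here $k=O(\min\{d,\,d_a\log(2d_a/\varepsilon)\})$ and $d_a$ is the action dimension. In smooth MDPs the minimum also includes $k\sigma$. For a fixed action space, the cost is therefore bounded independently of the number of parameters, even for nondifferentiable policies. Second, the method is safe: its expected return falls below the initial return by at most a prescribed tolerance. Finally, every safe learner needs $\Omega(\sqrt m\,\sigma^{-3}\varepsilon^{-2})$ transitions once $m=\min\{d,d_a\}\gtrsim\sigma^{-2}\varepsilon^{-2}$. In that range our rate is minimax optimal, up to constants if $d\le d_a$ and up to the square root of a logarithm otherwise.

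## 1 Introduction

A deterministic controller has to be randomized while it learns, and the randomization determines how much data learning takes. **Action-based exploration** works in a space that is usually small. **Parameter-based exploration** (Sehnke et al., 2010; Salimans et al., 2017) needs no derivative of the controller, but its guarantees deteriorate with the number of parameters (Vemula et al., 2019; Montenegro et al., 2024).

Our starting point is **Parameter Step-Based Exploration (PSBE)** (Anonymous, 2026; see also Lei et al., 2025), which plays $\mu_{\theta+\sigma u}(s)$ with a new $u\sim\mathcal N(0,I_d)$ at each step. Theorem 9 of that paper reaches $\mathbb E\|\nabla J_\sigma\|^2\le\varepsilon+O(\Xi_{\rm critic})$, where $\Xi_{\rm critic}$ is the approximation error of a linear critic. Its Remark 1 regards a gradient variance of order $d/\sigma^2$ as unavoidable.

Existing policy-gradient theory also applies, if the perturbed parameter is viewed as a Gaussian action. The analysis of plain ascent (Yuan et al., 2022) is then linear in $d$. Variance reduction (Shen et al., 2019; Paczolay et al., 2026) improves $\varepsilon^{-2}$ to $\varepsilon^{-3/2}$ but retains that factor. The lower bounds of Paczolay et al. hold in an oracle model that hides states and actions.

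In zeroth-order optimization, Yue et al. (2023) weaken the dimension dependence by assuming a Hessian of small trace norm. Dailey et al. (2026) compute how mean curvature penalizes isotropic update noise on quadratic models. The upper bounds of Liu et al. (2026) and the lower bounds of Xia & Yuan (2026) concern ordinary or Goldstein stationarity of an unsmoothed objective.

We show that the factor $d$ has two removable causes. The usual ascent lemma charges for the trace of the update's second moment, when its Frobenius norm suffices. The usual estimator also retains the part of $u$ that has almost no effect on the action.

| | Lipschitz regime | Smooth regime |
|---|---|---|
| PSBE, up to critic error | $d^{3/2}\sigma^{-3}\varepsilon^{-2}$ | $d\sigma^{-2}\varepsilon^{-2}$ |
| Standard variance reduction, specialized to $J_\sigma$ | $d\sigma^{-3}\varepsilon^{-3/2}$ | $d\sigma^{-3}\varepsilon^{-3/2}$ |
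| **Theorem 5** | $\min\{\sqrt k,k\sqrt\varepsilon\}\,\sigma^{-3}\varepsilon^{-2}$ | $\min\{\sqrt k,k\sqrt\varepsilon,k\sigma\}\,\sigma^{-3}\varepsilon^{-2}$ |
| **Theorem 6** (safe learners, $m\gtrsim\sigma^{-2}\varepsilon^{-2}$) | $\Omega(\sqrt m\,\sigma^{-3}\varepsilon^{-2})$ | $\Omega(\sqrt m\,\sigma^{-3}\varepsilon^{-2})$ |

**Contributions.** Rates count expected transitions for $\sigma,\varepsilon\le1$. They treat the discount, reward range, regularity constants and relative safety tolerance as fixed.

- **A Frobenius ascent inequality.** For any bounded random update, the expected linearization error of $J_\sigma$ is controlled by the Frobenius norm of the update's second moment (Theorem 4). No spectral assumption is needed.
- **Score compression.** Conditioning the perturbation on a rounded action reduces its variance from $d$ to $k$, for every Lipschitz policy (Proposition 3).
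- **Upper and lower bounds.** These tools give Theorem 5, which needs no mixing, feature or critic assumption. Theorem 6 gives a lower bound for learners that observe states and choose arbitrary actions.

## 2 Preliminaries

### 2.1 Markov Decision Process

The MDP has states $\mathcal S$, actions $\mathcal A\subseteq\mathbb R^{d_a}$, transition density $P$, rewards $r\in[0,R_{\max}]$, initial law $P_0$ and discount $\gamma\in(0,1)$. The policy map $(\theta,s)\mapsto\mu_\theta(s)$, $\theta\in\mathbb R^d$, is measurable and known. The explored objective is
$$J_\sigma(\theta)=\mathbb E\sum_{i\ge1}\gamma^{i-1}r(s_i,a_i),\qquad a_i=\mu_{\theta+\sigma u_i}(s_i),\quad u_i\overset{\rm iid}\sim\mathcal N(0,I_d),\quad s_1\sim P_0 .$$
Write $H=1/(1-\gamma)$, $V=HR_{\max}$ and $p_n=(1-\gamma)\gamma^{n-1}$ for $n\ge1$.

### 2.2 Problem Formulation and Core Idea

The learner receives $\theta_0$ and a number $\Delta\in(0,V]$ with $\sup J_\sigma-J_\sigma(\theta_0)\le\Delta$. The choice $\Delta=V$ is always valid. For $\delta\in(0,1]$, we call its output $\hat\theta$

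- **$\varepsilon$-stationary** if $\mathbb E\|\nabla J_\sigma(\hat\theta)\|^2\le\varepsilon$;
- **$\delta$-safe** if $\mathbb EJ_\sigma(\hat\theta)\ge J_\sigma(\theta_0)-\delta\Delta$.

Safety prevents a learner from obtaining a small gradient by abandoning a good policy for a flat region of low return.

We use the normalized quantities
$$\kappa=\frac{\sigma}{\sqrt H},\qquad F(x)=\frac{J_\sigma(\kappa x)}V,\qquad \eta=\frac{\kappa\sqrt\varepsilon}{V},\qquad \bar\Delta=\frac\Delta V .$$
Stationarity then reads $\mathbb E\|\nabla F\|^2\le\eta^2$.

**Proposition 1** (proof in Appendix A). *For every measurable policy map there are functions $f_n:\mathbb R^d\to[0,1]$ such that*
$$F=\sum_{n\ge1}p_nF_n,\qquad F_n(x)=\mathbb Ef_n\big(x+\sqrt{H/n}\,Z\big),\quad Z\sim\mathcal N(0,I_d).$$
*In particular, $F$ is twice continuously differentiable.*

**Key Insight: a random update is a change of Gaussian measure.** By Proposition 1, step-based exploration is a mixture of ordinary Gaussian smoothings. Moving $x$ by a random vector $\xi$ only reweights $Z$. The $L^2$ size of that reweighting depends on $\langle\xi,\xi'\rangle$, where $\xi'$ is an independent copy. In high dimension this inner product is much smaller than $\|\xi\|^2$.

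### 2.3 Architecture and Markovian Sampling

Like PSBE, we follow one path of the kernel $\gamma P+(1-\gamma)P_0$. The learner realizes this kernel by tossing a restart coin, so it sees the restarts. Remark 2 treats hidden restarts. An *episode* is the stretch between two restarts. Its length $n$ has law $(p_n)$ and mean $H$, whatever the actions.

**Rounding.** Partition $\mathbb R^{d_a}$ into a grid of half-open cubes of side $\tau/\sqrt{d_a}$. Fix one action in each cube that meets $\mathcal A$. Let $\tilde\mu_\theta(s)$ be the chosen action in the cube containing $\mu_\theta(s)$, so that $\|\tilde\mu_\theta(s)-\mu_\theta(s)\|\le\tau$. Let $\tilde F$ be the normalized explored objective of $\tilde\mu$.

**Compressed scores.** For fixed $(\theta,s)$, let $\mathsf c$ be the cube containing $\mu_{\theta+\sigma u}(s)$, and set
$$\psi=\mathbb E[u\mid\mathsf c],\qquad \Psi=\mathbb E[uu^\top\mid\mathsf c]-I .$$
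These depend only on the policy and cost no transitions. Conditioning a score on the effective action is the idea behind clipped and marginal policy gradients (Fujita & Maeda, 2018; Eisenach et al., 2019).

An *episode at $x$* plays $a_i=\tilde\mu_{\kappa x+\sigma u_i}(s_i)$. With $Y=r(s_n,a_n)/R_{\max}$, it returns
$$g=\frac Y{\sqrt H}\sum_{i\le n}\psi_i,\qquad G=\frac YH\Big(\sum_{i\ne j}\psi_i\psi_j^\top+\sum_{i\le n}\Psi_i\Big).$$

> **Algorithm 1: Compressed PSBE**
>
> Set $x_0=\theta_0/\kappa$. For $t=0,\dots,T-2$, set $x_{t+1}=x_t+\alpha w_t$, using one of the following rules throughout.
>
> - **Option I.** Run one episode at $x_t$ and take $w_t=g\,\mathbf 1\{\alpha\|g\|\le1/2\}$.
> - **Option II.** Run one episode at $x_t$ and take $w_t=g$.
> - **Option III.** If $b$ divides $t$, let $w_t$ be the average of $g$ over $b$ episodes at $x_t$. Otherwise run one episode at a uniform point of $[x_{t-1},x_t]$ and take $w_t=w_{t-1}+G(x_t-x_{t-1})$.
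>
> Return $\hat\theta=\kappa x_t$ for a uniform $t\in\{0,\dots,T-1\}$.

The recursion in Option III and its analysis follow Fang et al. (2018) and Shen et al. (2019). What is new in that option is the replacement of $d$ by $k$.

## 3 Fundamental Assumptions

We use the two regimes of Anonymous (2026), which appear earlier in Montenegro et al. (2024). All bounds are uniform in the states, and all constants are positive. Conditions on $\log P$ are imposed on a support that does not depend on the action.

### 3.1 Lipschitz Regime

**Assumption 1.** The maps $a\mapsto\log P(s'|s,a)$, $a\mapsto r(s,a)$ and $\theta\mapsto\mu_\theta(s)$ are Lipschitz, with constants $L_P$, $L_r$ and $L_\mu$.

Put $L_0=L_P+L_r/R_{\max}$ and $\ell=L_0L_\mu\sigma\sqrt H$.

### 3.2 Smooth Regime

**Assumption 2.** In addition, these maps have Lipschitz derivatives, with constants $L_{2,P}$, $L_{2,r}$ and $L_{2,\mu}$.

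Put $K=L_0^2L_\mu^2+(L_{2,P}+L_{2,r}/R_{\max})L_\mu^2+L_0L_{2,\mu}$ and $h=2K\sigma^2H$.

## 4 Main Theory

Assumption 1 is in force throughout.

### 4.1 Discrepancy and Variance Bounds

Rounding introduces a bias proportional to $\tau$, while the variance grows only logarithmically in $1/\tau$ (proofs in Appendix B).

**Proposition 2 (Discrepancy).** *Let $\beta=HL_0\tau$. At every point,*
$$\|\nabla F\|\le\ell,\qquad|\tilde F-F|\le\beta,\qquad\|\nabla\tilde F-\nabla F\|\le2\beta .$$

**Proposition 3 (Compression).** *Let*
$$k=\min\{d+1,\ 12d_a\log(6+3B)\},\qquad B=L_\mu\sigma\sqrt{d_a}/\tau .$$
*An episode at $x$ satisfies $\mathbb Eg=\nabla\tilde F(x)$ and $\mathbb EG=\nabla^2\tilde F(x)$. Moreover, for every $v\in\mathbb R^d$,*
$$\mathbb Egg^\top\preceq I,\qquad\mathbb E\|g\|^2\le k,\qquad\mathbb E\|Gv\|^2\le6k\|v\|^2 .$$

### 4.2 Smoothness of the Auxiliary Objective

For a square-integrable random vector $\xi$, define
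$$\mathcal R(x,\xi)=\mathbb EF(x+\xi)-F(x)-\langle\nabla F(x),\mathbb E\xi\rangle .$$

**Theorem 4 (Frobenius ascent inequality; proof in Appendix C).** *If $\|\xi\|\le1/2$ almost surely, then*
$$|\mathcal R(x,\xi)|\le3\ell\,\big\|\mathbb E\xi\xi^\top\big\|_{\rm F}.$$
*Under Assumption 2, the usual bound $|\mathcal R(x,\xi)|\le\frac h2\mathbb E\|\xi\|^2$ also holds, without the restriction on $\|\xi\|$.*

If $\xi$ is spread evenly over $k$ directions, the Frobenius norm is smaller than $\mathbb E\|\xi\|^2$ by a factor $\sqrt k$.

### 4.3 Convergence Analysis

Choose $\tau=\delta\eta/(16HL_0)$. Then $B=16L_0L_\mu VH^{3/2}\delta^{-1}\sqrt{d_a/\varepsilon}$, which involves neither $d$ nor $\sigma$. If $\eta>\ell$, Proposition 2 shows that returning $\theta_0$ solves the problem. We therefore assume $\eta\le\ell$.

**Theorem 5 (proof in Appendix D).** *Let $T=\lceil4\bar\Delta/(\alpha\eta^2)\rceil$. In each case below, the output of Algorithm 1 is $\varepsilon$-stationary and $\delta$-safe for $J_\sigma$.*

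1. *Option I with $\alpha=\delta\eta^2/(24\ell\sqrt k)$. It uses at most $96\bar\Delta\ell\sqrt k/(\delta\eta^4)$ episodes.*
2. *Option II, under Assumption 2, with $\alpha=\delta\eta^2/(4hk)$. It uses at most $16\bar\Delta hk/(\delta\eta^4)$ episodes.*
3. *Option III, if $\eta\le\bar\Delta$, with $b=\lceil8k/(\delta\eta^2)\rceil$ and $\alpha=(24kb)^{-1/2}$. It uses $O(\bar\Delta k/(\delta\eta^3))$ episodes.*

*Hence, for $\Delta\ge\kappa\sqrt\varepsilon$, the best option has expected sample complexity*
$$O\Big(\frac{\Delta}{\delta\,\sigma^3\varepsilon^2}\Big)\times\begin{cases}\min\{\sqrt k,\ k\sqrt\varepsilon\}&\text{(Lipschitz regime)},\\ \min\{\sqrt k,\ k\sqrt\varepsilon,\ k\sigma\}&\text{(Smooth regime)}.\end{cases}\tag{1}$$

**Remark 1 (Computation).** The bounds with $k=d+1$ need no rounding: take $\psi=u$ and $\Psi=uu^\top-I$. Option I then improves the Lipschitz rate of PSBE by a factor $d$, using $O(d)$ arithmetic per transition besides evaluating the policy. If $\mu_\theta(s)$ is affine in $\theta$, one can condition on the exact action. Then $\psi$ is an orthogonal projection of $u$, and $k=d_a+1$ suffices. For general policies, we do not claim that $\psi$ can be computed in polynomial time.

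**Remark 2 (Hidden restarts).** If restarts are not observed, Options I and II can use consecutive mini-batches of fixed length. This costs a factor $O(\log^2(2+1/(\delta\eta)))$; see Appendix D.3.

### 4.4 Lower Bound

A learner may now query any state-action pair, adaptively and with randomization, and may stop at a random time. Set $R_{\max}=1$ and
$$m=\min\{d,d_a\},\qquad\varepsilon_0=\frac{\varepsilon}{(\gamma H)^2},\qquad\Delta_0=\frac\Delta{\gamma H},\qquad C=2^{16}.$$
We have not optimized the numerical constants.

**Theorem 6 (proof in Appendix E).** *Suppose that $\sigma,\varepsilon_0\le1$ and*
$$C\sigma\sqrt{\varepsilon_0}\le\Delta_0\le C^{-1}\min\{1,\ \sigma\sqrt{m\varepsilon_0}\}.\tag{2}$$
*There is a family of three-state MDPs, sharing one linear policy, that satisfy Assumption 1 with absolute constants and have gap at most $\Delta$ at $\theta_0=0$, with the following property. If a learner is $\varepsilon$-stationary and $1$-safe on every member, using at most $N$ expected transitions, then*
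$$N\ge2^{-70}\min\Big\{\frac{\Delta_0\sqrt m}{\sigma^3\varepsilon_0^2},\ \frac m{\sigma^2\varepsilon_0}\Big\}.$$
*If $\Delta_0\ge\varepsilon_0$, the family also satisfies Assumption 2 with absolute constants.*

**Corollary 7.** *Fix $\gamma$, $\delta$ and sufficiently large regularity constants, and let $\sigma,\varepsilon_0\le1$. If*
$$C\sigma\sqrt{\varepsilon_0}\le\Delta_0\le C^{-1}\min\{1,\sigma\varepsilon_0\sqrt m\},$$
*then the minimax sample complexity of safe stationarity in the Lipschitz regime lies between*
$$\Omega(\Delta\sqrt m\,\sigma^{-3}\varepsilon^{-2})\quad\text{and}\quad O(\Delta\sqrt k\,\sigma^{-3}\varepsilon^{-2}).$$
*For $d\le d_a$ it is $\Theta(\Delta\sqrt d\,\sigma^{-3}\varepsilon^{-2})$. If $\Delta_0\ge\varepsilon_0$, the same holds in the Smooth regime.*

Indeed, the hypothesis implies (2) and makes the first term in Theorem 6 the smaller one. For a small constant gap and small $\varepsilon$, it reduces to $m\gtrsim\sigma^{-2}\varepsilon^{-2}$.

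**Remark 3 (Scope).** Suppose that $m\ge C^4$ and $\sigma\sqrt{\varepsilon_0}\le C^{-2}$. At $\Delta_0=C\sigma\sqrt{\varepsilon_0}$, Theorem 6 matches the whole first line of (1), with $m$ in place of $k$. So no safe guarantee proportional to $\Delta$ can improve that line by more than a logarithm. For a constant gap and $m\ll\sigma^{-2}\varepsilon^{-2}$, we do not determine the minimax rate. The lower bound uses safety and says nothing about learners that forgo it. We claim no improvement in the dependence on $\gamma$, or for the deterministic objective.

## Appendix A

For $n\sim(p_n)$ write $\nu=n/H$. The geometric law satisfies $\mathbb E[n(n+1)\cdots(n+j-1)]=j!H^j$. Also, $(n-1)/H$ is stochastically dominated by a standard exponential variable. Hence
$$\mathbb E\nu^j\le j!,\qquad\mathbb E\nu^{3/2}\le\sqrt2,\qquad\mathbb Ee^{\nu/4}\le\tfrac43e^{1/4}\le2.\tag{3}$$
We use the Gaussian Poincaré inequality in the form $\operatorname{Var}f(Z)\le\operatorname{Lip}(f)^2$.

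### A.1 Proof of Proposition 1

Let $\Phi_n(\theta_1,\dots,\theta_n)$ be the expectation of $r(s_n,a_n)/R_{\max}$ when step $i$ uses $\mu_{\theta_i}$. Then
$$F(x)=\sum_np_n\,\mathbb E\Phi_n(\kappa x+\sigma u_1,\dots,\kappa x+\sigma u_n).\tag{4}$$
The average $\bar u$ of $u_1,\dots,u_n$ is independent of $(u_i-\bar u)_{i\le n}$, and $\sigma\bar u$ has the law of $\kappa\sqrt{H/n}\,Z$. So we may take
$$f_n(x)=\mathbb E\Phi_n\big((\kappa x+\sigma(u_i-\bar u))_{i\le n}\big).$$
Differentiating the Gaussian density gives
$$\nabla F_n(x)=\sqrt\nu\,\mathbb E[f_n(x+Z/\sqrt\nu)Z]\tag{5}$$
and $\|\nabla^2F_n\|_{\rm op}\le2\nu$. By (3), the series can be differentiated twice term by term. ∎

## Appendix B

### B.1 Proof of Proposition 2

If $\|a-a'\|\le\rho$, then $P(\cdot|s,a')\ge e^{-L_P\rho}P(\cdot|s,a)$. The two laws are therefore within $L_P\rho$ in total variation.

Consider two time-dependent controllers whose actions differ by at most $\rho$ at every state and time. Their state sequences can be coupled to agree through time $n$, except with probability $(n-1)L_P\rho$. Their expected normalized $n$th rewards thus differ by at most $nL_0\rho$.

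It follows that $f_n$ is Lipschitz with constant $nL_0L_\mu\kappa=\ell\nu$. It also follows that $|\tilde f_n-f_n|\le\beta\nu$, where $\tilde f_n$ is the corresponding function for $\tilde\mu$. Averaging over $n$ gives the first two claims.

For bounded $\phi$ we have $\|\mathbb E[\phi(Z)Z]\|\le\sup|\phi|$, as is seen by testing against unit vectors. So (5) gives $\|\nabla\tilde F-\nabla F\|\le\beta\,\mathbb E\nu^{3/2}\le2\beta$. ∎

### B.2 Proof of Proposition 3

**One step.** Fix $(\theta,s)$ and a unit vector $v$. Clearly $\mathbb E\psi=0$, $\mathbb E\Psi=0$ and $\mathbb E\psi\psi^\top\preceq I$. We claim that
$$\mathbb E\|\psi\|^2\le k,\qquad\mathbb E\|\Psi v\|^2\le k.\tag{6}$$
Jensen's inequality bounds these quantities by $d$ and $d+1$. For the other term in $k$, we bound conditional moments by entropy, in the spirit of Russo & Zou (2016).

Let $\pi_c=\mathbb P(\mathsf c=c)$. For a unit vector $e$ we have $\mathbb E\exp(\langle u,e\rangle^2/4)=\sqrt2$. Conditional Jensen then gives
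$$\mathbb E[\langle u,e\rangle^2\mid\mathsf c=c]\le M_c:=4\log(\sqrt2/\pi_c).$$
By Cauchy–Schwarz,
$$\|\psi\|^2\le M_{\mathsf c},\qquad\|(\Psi+I)v\|^2\le M_{\mathsf c}\,\mathbb E[\langle u,v\rangle^2\mid\mathsf c].$$
Also $\mathbb E\|\Psi v\|^2=\mathbb E\|(\Psi+I)v\|^2-1$. It therefore suffices to bound $\mathbb E[wM_{\mathsf c}]$ for $w=1$ and $w=\langle u,v\rangle^2$. In both cases $\mathbb Ew=1$ and $\mathbb Ew^2\le3$.

Let $a=\mu_{\theta+\sigma u}(s)$. Index the cubes by $\mathbb Z^{d_a}$ so that cube $0$ contains $\mathbb Ea$. Then $|\mathsf c_j|\le1+|a_j-\mathbb Ea_j|\sqrt{d_a}/\tau$. Since $\operatorname{Var}a_j\le L_\mu^2\sigma^2$, Cauchy–Schwarz yields
$$\mathbb E[w(1+|\mathsf c_j|)]\le\sqrt3\,(2+B).$$

Define the probability vector $\pi'_c=\mathbb E[w\mathbf 1\{\mathsf c=c\}]$. Define also $q_c=\prod_j\frac1{3(1+|c_j|)^2}$, whose total mass is at most one. The Jensen and Gibbs inequalities give
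$$\begin{aligned}\sum_c\pi'_c\log\frac1{\pi_c}&=\sum_c\pi'_c\log\frac{\pi'_c}{\pi_c}+\sum_c\pi'_c\log\frac1{\pi'_c}\\&\le\log\sum_c\frac{(\pi'_c)^2}{\pi_c}+\sum_c\pi'_c\log\frac1{q_c}\\&\le\log3+2d_a\log(6+3B).\end{aligned}$$
Thus $\mathbb E[wM_{\mathsf c}]\le4\log(3\sqrt2)+8d_a\log(6+3B)\le12d_a\log(6+3B)$, which proves (6).

**Unbiasedness.** Put $U=\sum_{i\le n}u_i$. Differentiating the Gaussian densities in (4), written for $\tilde\mu$, gives
$$\nabla\tilde F=\frac{\mathbb E[YU]}{\sqrt H},\qquad\nabla^2\tilde F=\frac{\mathbb E[Y(UU^\top-nI)]}H .$$
The environment sees $u_i$ only through its cube. Given $n$ and all the states and cubes, $Y$ is therefore determined. Under the same conditioning the $u_i$ are independent, each conditioned only on its own cube at its own state. Taking conditional expectations turns the two integrands into $g$ and $G$.

**Second moments.** Condition on $n$. The sums $S_j=\sum_{i\le j}\psi_i$ form a martingale, so $\mathbb ES_jS_j^\top\preceq jI$ and $\mathbb E\|S_j\|^2\le jk$. Since $Y^2\le1$ and $\mathbb En=H$, the bounds on $g$ follow.

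The vector $(\sum_{i\ne j}\psi_i\psi_j^\top+\sum_i\Psi_i)v$ is the sum over $j\le n$ of the martingale differences
$$\psi_j\langle S_{j-1},v\rangle+S_{j-1}\langle\psi_j,v\rangle+\Psi_jv .$$
The $j$th has second moment at most $3(2k(j-1)+k)\le6kj$. Hence $\mathbb E\|Gv\|^2\le3k\,\mathbb E[n(n+1)]/H^2=6k$. ∎

## Appendix C

### C.1 Proof of Theorem 4

**Frobenius bound.** Fix $n$ and put $\phi(Z)=f_n(x+Z/\sqrt\nu)$. Appendix B.1 shows that $\operatorname{Var}\phi(Z)\le\ell^2\nu$. Define
$$\mathcal L(Z)=\mathbb E_\xi\exp\big(\sqrt\nu\langle\xi,Z\rangle-\nu\|\xi\|^2/2\big),\qquad\mathcal E(Z)=\mathcal L(Z)-1-\sqrt\nu\langle\mathbb E\xi,Z\rangle .$$
A Gaussian change of measure and (5) give
$$\mathbb EF_n(x+\xi)-F_n(x)-\langle\nabla F_n(x),\mathbb E\xi\rangle=\mathbb E[\phi\,\mathcal E].$$

We compute $\mathbb E\mathcal E^2$ by the second-moment identity for Gaussian mixtures (Ingster & Suslina, 2003). Let $\xi'$ be an independent copy of $\xi$, and let $z=\nu\langle\xi,\xi'\rangle$. Integrating over $Z$ gives
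$$\mathbb E\mathcal L=1,\qquad\mathbb E\mathcal L^2=\mathbb Ee^z,\qquad\mathbb E[\mathcal LZ]=\sqrt\nu\,\mathbb E\xi .$$
Hence $\mathbb E\mathcal E=0$. Since $|z|\le\nu/4$,
$$\mathbb E\mathcal E^2=\mathbb E[e^z-1-z]\le\tfrac12e^{\nu/4}\,\mathbb Ez^2=\tfrac12e^{\nu/4}\nu^2\|\mathbb E\xi\xi^\top\|_{\rm F}^2 .$$
Center $\phi$, apply Cauchy–Schwarz, and average over $n$. By (3),
$$|\mathcal R(x,\xi)|\le\frac\ell{\sqrt2}\,\mathbb E[\nu^{3/2}e^{\nu/8}]\,\|\mathbb E\xi\xi^\top\|_{\rm F}\le\sqrt6\,\ell\,\|\mathbb E\xi\xi^\top\|_{\rm F}.$$

**Smooth regime.** Fix $n$, the perturbations and a state sequence, and move $\theta$ along a line at unit speed. Let $\varrho$ be the product of the $n-1$ transition densities and $y$ the normalized last reward. Both have locally Lipschitz derivatives. Almost everywhere,
$$|(\varrho y)''|=\varrho\,\Big|\big(((\log\varrho)')^2+(\log\varrho)''\big)y+2(\log\varrho)'y'+y''\Big|\le n^2K\varrho .$$
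Write second differences as integrals of this derivative. Integrating over states and perturbations, and then averaging over $n$, gives $\|\nabla^2F\|_{\rm op}\le\kappa^2K\,\mathbb En^2\le h$. Taylor's formula finishes the proof. ∎

## Appendix D

We prove Theorem 5. Here $\beta=\delta\eta/16$. For the analysis, extend the run by one iteration so that $x_T$ is defined.

### D.1 Options I and II

Put $\Lambda=3\ell\sqrt k$ for Option I and $\Lambda=hk/2$ for Option II. In both cases $\alpha\Lambda=\delta\eta^2/8$.

Condition on $x_t$. By Proposition 3, the matrix $\Sigma=\mathbb Ew_tw_t^\top$ satisfies $\Sigma\preceq I$ and $\operatorname{tr}\Sigma\le k$. Hence $\|\Sigma\|_{\rm F}\le\sqrt k$, and Theorem 4 gives $|\mathcal R(x_t,\alpha w_t)|\le\alpha^2\Lambda$.

In Option I, the Cauchy–Schwarz and Markov inequalities bound the truncation bias in any unit direction by
$$\mathbb P(\alpha\|g\|>1/2)^{1/2}\le2\alpha\sqrt k=\frac{\delta\eta^2}{12\ell}\le\frac{\delta\eta}8 .$$
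Rounding adds at most $2\beta=\delta\eta/8$. In both options, therefore, $\mathbb Ew_t=\nabla F(x_t)+e$ with $\|e\|\le\delta\eta/4$. We use only $\|e\|\le\delta\eta/2$. This gives
$$\mathbb E[F(x_{t+1})\mid x_t]-F(x_t)\ge\frac\alpha2\|\nabla F(x_t)\|^2-\frac\alpha2\|e\|^2-\alpha^2\Lambda\ge\frac\alpha2\Big(\|\nabla F(x_t)\|^2-\frac{\delta\eta^2}2\Big).$$
Summing over $t<T$ yields
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|^2\le\frac{2\bar\Delta}{\alpha T}+\frac{\eta^2}2\le\eta^2 .$$
For $t\le T-1\le4\bar\Delta/(\alpha\eta^2)$, the partial sums give
$$\mathbb EF(x_t)\ge F(x_0)-\frac{t\alpha\delta\eta^2}4\ge F(x_0)-\delta\bar\Delta .$$
The algorithm uses $T-1$ episodes, which gives the stated counts. ∎

### D.2 Option III

By Proposition 3, $\|\nabla^2\tilde F\|_{\rm op}\le\sqrt{6k}\le1/(2\alpha)$. With $e_t=w_t-\nabla\tilde F(x_t)$, smoothness gives
$$\tilde F(x_{t+1})-\tilde F(x_t)\ge\frac\alpha2\|\nabla\tilde F(x_t)\|^2-\frac\alpha2\|e_t\|^2+\frac\alpha4\|w_t\|^2 .$$
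At a refresh, $\mathbb E\|e_t\|^2\le k/b$. Between refreshes, $e_t-e_{t-1}$ is a martingale difference with second moment at most $6k\alpha^2\mathbb E\|w_{t-1}\|^2$. Since $6k\alpha^2b=1/4$, for every $t$ we have
$$\sum_{j<t}\mathbb E\|e_j\|^2\le\frac{tk}b+\frac14\sum_{j<t}\mathbb E\|w_j\|^2 .$$
Combining the two displays,
$$\mathbb E\tilde F(x_t)-\tilde F(x_0)\ge\frac\alpha2\sum_{j<t}\Big(\mathbb E\|\nabla\tilde F(x_j)\|^2-\frac{\delta\eta^2}8\Big).\tag{7}$$

The gap of $\tilde F$ is at most $\bar\Delta+2\beta\le9\bar\Delta/8$. Taking $t=T$ in (7) bounds the mean of $\|\nabla\tilde F\|^2$ at the output by $11\eta^2/16$. By Proposition 2, the root mean square of $\|\nabla F\|$ is at most $(\sqrt{11}/4+1/8)\eta<\eta$.

For $t<T$, (7) and Proposition 2 bound the expected loss in $F$ by $\delta\bar\Delta/4+2\beta\le\delta\bar\Delta$.

The number of episodes is at most $2T+b$. This is $O(\bar\Delta k/(\delta\eta^3))$ because $\eta\le\bar\Delta\le1$. Finally, an episode takes $H$ transitions on average, and substituting the definitions of $\eta$, $\ell$ and $h$ gives (1). ∎

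### D.3 Proof of Remark 2

Replace an episode by $M\ge H$ consecutive transitions, and form $g$ with $n=M$. Condition on the first state and decompose according to the last restart. The mean of $Y$ is
$$\sum_{n<M}p_n\tilde F_n+\gamma^{M-1}F^\circ,$$
where $F^\circ$ is a Gaussian smoothing, at scale $\sqrt{H/M}$, of a function with values in $[0,1]$.

As in Appendix B.2, $g$ is unbiased for the gradient of this mean, and its second-moment bounds are multiplied by $M/H$. By (5), its bias relative to $\nabla\tilde F$ is at most $3\gamma^{M-1}\sqrt{M/H}$. For a suitable $M=O(H\log(2+1/(\delta\eta)))$, this is at most the slack $\delta\eta/4$ left in Appendix D.1.

Dividing $\alpha$ by $M/H$ restores the truncation and remainder bounds there. Both the number of iterations and the cost of each grow by a factor $M/H$. ∎

## Appendix E

We prove Theorem 6. A radial term confines every safe output to a ball. Inside the ball, stationarity requires a large correlation with a hidden vector. Hiding a direction in noisy evaluations is standard in bandit lower bounds (Shamir, 2013), and our last step adapts the van Trees argument (Gill & Levit, 1995).

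### E.1 The Instances

The policy copies the first $m$ parameters into the first $m$ action coordinates and sets the others to zero. The MDP ignores all other coordinates, so we work in $\mathbb R^m$. Set
$$D=\sigma\sqrt m,\quad\lambda=\min\Big\{\frac1D,\frac{\varepsilon_0}{\Delta_0}\Big\},\quad W=\min\Big\{\frac1\lambda,D^2\Big\},\quad A=\lambda W,\quad\omega=\frac{2^{10}\sqrt{\varepsilon_0}}{\Delta_0}.$$
Condition (2) and $\sigma,\varepsilon_0\le1$ imply
$$\sqrt m\ge C^2,\quad\sigma D\le W\le D^2,\quad C\Delta_0\le A\le1,\quad\omega\sigma\le2^{-6},\quad\lambda\le2^{-20}\Delta_0\omega^2.\tag{8}$$

Let $\chi(z)=1/(1+e^z)$ and $\zeta(a)=(\|a\|^2-D^2)/W$. For $v\in\mathbb R^m$, define
$$q_v(a)=\frac12+\chi(\zeta(a))\Big(\frac A8+\Delta_0\sin(\omega\langle v,a\rangle)\Big)\in\Big[\frac12,\frac34\Big].$$
The initial state has reward $0$. From it, action $a$ leads with probability $q_v(a)$ to an absorbing state of reward $1$. Otherwise it leads to an absorbing state of reward $0$. Replacing states by disjoint unit intervals gives Lebesgue densities, if desired. Then
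$$J_\sigma=\gamma HQ_v,\qquad Q_v(\theta)=\mathbb Eq_v(\theta+\sigma u).$$
The family consists of those $v$ with $1/2\le\|v\|^2\le2$.

**Regularity.** We have $|\chi'|,|\chi''|\le\chi$ and $\|a\|^2\le D^2(1+\zeta_+)$. Therefore
$$\chi(\zeta(a))\|a\|^2\le D^2,\qquad\chi(\zeta(a))\|a\|\le D.\tag{9}$$
It follows that $\|\nabla_aq_v\|\le\lambda D/2+\sqrt2\Delta_0\omega=O(1)$. Since $q_v\in[1/2,3/4]$, Assumption 1 holds with absolute constants.

Similarly, bounding the mixed term by the arithmetic-geometric mean inequality,
$$\|\nabla_a^2q_v\|_{\rm op}=O\big(AD^2/W^2+\lambda+\Delta_0\omega^2\big),\qquad AD^2/W^2=\max\{\lambda^2D^2,\lambda\}.$$
If $\Delta_0\ge\varepsilon_0$, then $\lambda\le1$ and $\Delta_0\omega^2\le2^{20}$, so Assumption 2 holds as well.

### E.2 Safe Outputs Lie in a Ball

The function $\mathbb E\chi(\zeta(\theta+\sigma u))$ depends only on $t=\|\theta\|^2/W$. Call it $\bar\chi(t)$.

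Let $X_j$ be a noncentral chi-square variable with $j$ degrees of freedom and noncentrality $\rho=\|\theta\|^2/\sigma^2$. It has mean $j+\rho$ and variance $2j+4\rho$. Its density $\varphi_j$ satisfies $\partial_\rho\varphi_j=-\varphi_{j+2}'$, as one checks on characteristic functions. Integration by parts gives
$$\bar\chi'(t)=\mathbb E\chi'(\zeta^\circ)<0,\qquad\zeta^\circ=(\sigma^2X_{m+2}-D^2)/W .$$
For $t\le1$, (8) gives $0\le\mathbb E\zeta^\circ\le3$ and $\operatorname{Var}\zeta^\circ\le10$. Since $|\chi'(z)|\ge e^{-|z|}/4$, Jensen's inequality yields $-\bar\chi'(t)\ge e^{-\sqrt{19}}/4\ge2^{-9}$.

The sine term contributes nothing to $Q_v(0)$, by symmetry. Hence, for all $\theta$,
$$Q_v(\theta)-Q_v(0)\le\Delta_0-2^{-12}A\min\{t,1\}.$$
In particular, the initial gap of $J_\sigma$ is at most $\Delta$.

A $1$-safe output satisfies $\mathbb E\min\{t,1\}\le2^{13}\Delta_0/A$. Put $R^2=2^{16}\Delta_0/\lambda$, which is at most $W$ by (8). Markov's inequality gives
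$$\mathbb P(\|\hat\theta\|>R)\le1/8.\tag{10}$$

### E.3 Stationary Points in the Ball Correlate with $v$

Suppose that $\|\theta\|\le R$ and $|\omega\langle v,\theta\rangle|\le1/8$. Put $a=\theta+\sigma u$, $\zeta=\zeta(a)$ and $\phi=\omega\langle v,a\rangle$.

By (8), $\mathbb E\phi^2\le1/32$ and $\mathbb E\zeta^2\le7$. Thus $\mathbb E\chi(\zeta)\ge e^{-\sqrt7}/2\ge1/32$, and
$$\mathbb E[\chi(\zeta)\cos\phi]\ge\mathbb E\chi(\zeta)-\tfrac12\mathbb E\phi^2\ge1/64 .$$
Differentiating along $v$,
$$\begin{aligned}\langle v,\nabla Q_v(\theta)\rangle&=\Delta_0\omega\|v\|^2\,\mathbb E[\chi(\zeta)\cos\phi]+\mathbb E\Big[\chi'(\zeta)\frac{2\phi}{\omega W}\Big(\frac A8+\Delta_0\sin\phi\Big)\Big]\\&\ge2^{-7}\Delta_0\omega-\lambda/\omega\ \ge\ 2^{-8}\Delta_0\omega=4\sqrt{\varepsilon_0}.\end{aligned}$$
So $\|\nabla Q_v(\theta)\|^2\ge8\varepsilon_0$. An $\varepsilon$-stationary output therefore satisfies
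$$\mathbb P\big(\|\hat\theta\|\le R,\ |\omega\langle v,\hat\theta\rangle|\le1/8\big)\le1/8.\tag{11}$$

### E.4 Correlation Requires Samples

Draw $v\sim\mathcal N(0,I/m)$ and run the learner for at most $8N$ transitions. Let $\check\theta=\hat\theta$ if it has stopped and $\|\hat\theta\|\le R$. Otherwise let $\check\theta=0$.

Chebyshev's inequality shows that $v$ belongs to the family with probability at least $1-8/m\ge4/5$. For such $v$, the run is cut off with probability at most $1/8$. Together with (10) and (11), this gives
$$\Gamma^2:=\mathbb E\langle v,\check\theta\rangle^2\ge\frac45\cdot\frac58\cdot\frac1{64\omega^2}=\frac{2^{-7}}{\omega^2}.\tag{12}$$

Fix the learner's random seed. Only transitions from the initial state are informative, so the truncated run is a finite binary decision tree. Let $P_v(y)$ be the probability of leaf $y$, and let $S=\nabla_v\log P_v(y)$.

Given $v$, the score $S$ is a sum of at most $8N$ martingale differences. Each has conditional second moment $\|\nabla_vq_v(a)\|^2/(q_v(a)(1-q_v(a)))$. By (9), this is at most $\frac{16}3\Delta_0^2\omega^2D^2$, whatever action is queried. Hence
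$$\mathcal I:=\mathbb E\|S\|^2\le2^{26}N\varepsilon_0\sigma^2m .$$

At each leaf $\check\theta$ is constant, and $P_v(y)$ is smooth in $v$ with bounded gradient. Apply Gaussian integration by parts in the direction $\check\theta$ to $\langle v,\check\theta\rangle P_v(y)$. Summing over leaves and averaging over the seed gives
$$m\Gamma^2=\mathbb E\|\check\theta\|^2+\mathbb E[\langle v,\check\theta\rangle\langle\check\theta,S\rangle]\le R^2+\Gamma R\sqrt{\mathcal I}.$$
By Young's inequality,
$$\Gamma^2\le\frac{2R^2}m+\frac{R^2\mathcal I}{m^2}.\tag{13}$$

Next, (2) and (8) give
$$R^2\omega^2=\frac{2^{36}\varepsilon_0}{\lambda\Delta_0}=2^{36}\max\Big\{1,\frac{\varepsilon_0D}{\Delta_0}\Big\}\le2^{20}\sqrt m .$$
Since $\sqrt m\ge2^{32}$, the first term of (13) is at most $2^{-8}/\omega^2$. Comparing with (12), we obtain $m^2\le2^8R^2\omega^2\mathcal I$. Therefore
$$N\ge2^{-70}\,\frac{\lambda\Delta_0m}{\sigma^2\varepsilon_0^2}=2^{-70}\min\Big\{\frac{\Delta_0\sqrt m}{\sigma^3\varepsilon_0^2},\ \frac m{\sigma^2\varepsilon_0}\Big\}.\qquad∎$$
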